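# Efficiency Loss in Cournot Games: The 2/3 Bound Beyond Affine Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johari and Tsitsiklis proved that a Cournot equilibrium retains at least $2/3$ of the maximal aggregate surplus when the price function is affine. We prove that the same constant holds, for any number of producers with convex costs, for every smooth, strictly decreasing, convex inverse demand curve $P$ such that $|P'|^{-3/5}$ is concave. This includes every demand curve generated by a nonincreasing log-concave density of valuations. More generally, for convex demand with $|P'|^{-\theta}$ concave, we determine the exact worst case efficiency for every $\theta\in(0,1]$. It equals $2/3$ for $\theta\ge 3/5$, equals $1/2$ at $\theta=1/2$, and is zero for $\theta<1/2$. For arbitrary log-concave densities we find the exact guarantee in terms of the fraction of consumers served, which exceeds $1/2$ when that fraction is at most 90%. Analogous results hold for oligopsony. For untruncated price functions in the class defined on all of $(0,\infty)$, the $2/3$ bound also extends to several markets and to coarse correlated equilibria with compact support.

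## 1 Introduction

In a Cournot game every participant commits to a quantity, and a single price clears the total. The participants are producers facing a demand curve in an *oligopoly*, and consumers facing a supply curve in an *oligopsony*. Participants who anticipate their effect on the price trade too little, and the trade that does occur is divided among them inefficiently. We measure the damage by the *efficiency* of an equilibrium, the ratio of its aggregate surplus to the maximal aggregate surplus.

Johari and Tsitsiklis [11, Theorems 12 and 19] showed that if the price function is affine, then efficiency is at least $2/3$ for any number of participants with concave utilities or convex costs. They also showed that no positive guarantee holds for general price functions. We ask how much of the affine assumption the constant $2/3$ actually needs.

The relevant quantity turns out to be the reciprocal of the slope of the price function, which is constant in the affine case. We show that the $2/3$ bound survives whenever this reciprocal, raised to the power $3/5$, is concave and nondecreasing. The resulting class is closed under addition and contains curves whose slope varies by an unbounded factor. The exponent cannot be lowered much: at $1/2$ the worst case efficiency is exactly $1/2$, and below $1/2$ it is zero. For exponent $1$, concavity says that consumer valuations have a log-concave density, a standard assumption in industrial organization [2, 4].

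The closest earlier work is that of Tsitsiklis and Xu [15]. For convex inverse demand they prove a lower bound $f(c/d)$, where $c$ is the slope at the equilibrium and $d$ is the average slope between the equilibrium and the optimum. The function $f$ decreases from $f(1)=2/3$ to zero. Their bound applies to all convex curves, but it is below $2/3$ as soon as the curve bends between those two points. On our class, this deterioration does not occur.

Other work on nonlinear prices treats different families. Guo and Yang [8] and Corchón [6] analyze parametric demand curves. In [6] the worst market structure is a monopoly or a dominant firm with a fringe, as it will be here. Harks and Miller [9] study convex supply curves, which correspond to concave demand, and obtain guarantees that deteriorate with the number of players or with the degree of a polynomial. Anderson and Renault [1] bound surplus ratios under generalized concavity of demand. For affine prices, the $2/3$ bound was extended to networks in [12, 14]. We know of no earlier result that gives the constant $2/3$, for arbitrarily many asymmetric participants, on a nonparametric class of nonlinear price functions.

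Several of our tools are borrowed. Comparison with an extremal curve follows [1], although we apply it to the slope of the curve and not to the curve itself. The scaled variational inequality in Lemma 3 is in the manner of [9]. The treatment of coarse correlated equilibria uses the social concavity argument of Even-Dar, Mansour, and Nadav [7]; see also [10] for affine prices. Example 2 uses the equal-revenue curve, whose extremal role is familiar from [5, 13].

Section 2 treats oligopsony. After two negative examples, we find the exact worst case efficiency as a function of the curvature at the equilibrium (Theorem 2). From this we derive our main result, the $2/3$ bound and its dependence on the exponent (Theorem 6). We then give a guarantee in terms of capacity utilization (Corollary 7), and the extension to several resources (Theorem 8). Section 3 transfers the results to oligopoly and interprets them in terms of consumer valuations.

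## 2 Cournot Oligopsony

We consider $N$ consumers of a resource with capacity $K\in(0,\infty]$, under the following assumptions.

**Assumption 1** *Each utility function $U_n:[0,\infty)\to\mathbb R$ is concave and continuous, and $U_n(0)\ge0$.*

**Assumption 2** *The price function $p:(0,K)\to\mathbb R$ is continuously differentiable, satisfies $p'>0$, and is integrable near $0$. The cost of supplying $q$ units is $C(q)=\int_0^q p(z)\,dz$.*

We impose no sign conditions on prices or marginal utilities. Adding the same constant to all of them changes neither payoffs nor surplus.

An *allocation* is a vector $\boldsymbol x\ge0$ whose total $q=\sum_n x_n$ is less than $K$. The aggregate surplus and the payoff of consumer $n$ are
$$W(\boldsymbol x)=\sum_n U_n(x_n)-C(q),\qquad \pi_n(\boldsymbol x)=U_n(x_n)-x_np(q),$$
where the payment is zero if $x_n=0$. Let $W^*\ge0$ be the supremum of $W$ over allocations. A *Nash equilibrium* is an allocation at which no consumer gains by a unilateral move to another allocation. The surplus of the suppliers is
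$$S(q)=qp(q)-C(q)=\int_0^q zp'(z)\,dz=\max_{0\le Y<K}\,[\,Yp(q)-C(Y)\,].\tag{1}$$

For $\theta\in(0,1]$, let $\mathcal P_\theta$ be the class of price functions that satisfy Assumption 2 and for which
$$(p')^{-\theta}\ \text{ is concave on }(0,K).$$
For such $p$, the derivative $p'$ is locally Lipschitz and has a left derivative everywhere, which we denote by $p''$. The *curvature* of $p$ at $q$ is
$$\sigma(q)=-\frac{qp''(q)}{p'(q)}.$$
It is nonnegative when $p$ is concave.

**Proposition 1** *Let $p\in\mathcal P_\theta$, $q\in(0,K)$, and $\sigma=\sigma(q)$.*

1. *We have $\mathcal P_\theta\subseteq\mathcal P_{\theta'}$ for $0<\theta'\le\theta$. For fixed $K$, the class $\mathcal P_\theta$ is closed under positive linear combinations.*
2. *For all $z\in(0,K)$, the quantity $1+\theta\sigma(z-q)/q$ is positive, and*
$$p'(z)\ge p'(q)\left(1+\theta\sigma\,\frac{z-q}{q}\right)^{-1/\theta}.\tag{2}$$
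*Consequently $-q/(K-q)\le\theta\sigma\le1$. If $K=\infty$, then $\sigma\ge0$ and $p$ is concave.*
3. *If $\theta\ge1/2$, then for each $b\in[0,K)$ the payment $y\mapsto yp(y+b)$ is continuous and convex on $[0,K-b)$. It is strictly convex if $\theta>1/2$.*

*Proof.* Let $\varphi=(p')^{-\theta}$. Claim 1 holds because the maps $u\mapsto u^{\theta'/\theta}$ and $(u,v)\mapsto(u^{-1/\theta}+v^{-1/\theta})^{-\theta}$ are concave and nondecreasing in positive arguments.

The left derivative of $\varphi$ at $q$ is $\theta\sigma\varphi(q)/q$. Concavity therefore gives
$$0<\varphi(z)\le\varphi(q)\big(1+\theta\sigma(z-q)/q\big),$$
which is (2). Letting $z\to0$ and $z\to K$ gives the bounds on $\sigma$. If $K=\infty$, these bounds show that $\varphi$ is nondecreasing, so $p$ is concave.

For Claim 3, put $z=y+b$. The marginal payment $p(z)+yp'(z)$ is locally Lipschitz for $y>0$. Its left derivative is
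$$p'(z)\big(2-\sigma(z)y/z\big)\ge(2-1/\theta)\,p'(z).$$
Finally, $yp(y)\to0$ as $y\to0$, because $p$ is monotone and integrable near $0$. □

For instance, $\mathcal P_{3/5}$ contains every function
$$p(z)=b+\sum_i a_i\,\frac{(z+z_i)^{\gamma_i}}{\gamma_i},\qquad a_i>0,\quad z_i\ge0,\quad -\tfrac23\le\gamma_i\le1,$$
where the sum is finite and nonempty, and a term with $\gamma_i=0$ is read as $a_i\log(z+z_i)$.

One might hope to obtain the $2/3$ bound from the familiar condition $0\le\sigma\le1$, which in oligopoly says that demand is convex and log-concave. Our first example shows that this condition is not enough. The second shows that exponents below $1/2$ give no guarantee at all.

**Example 1** Let $p(z)=z-1$ for $z\le1$ and $p(z)=\log z$ for $z\ge1$, so that the curvature is always $0$ or $1$. Let $x_1=3/5$, let the other consumers share $2/5$ equally, and set $U_n(y)=x_ny$. The marginal payment of consumer $n$ is increasing and equals $x_n$ at $y=x_n$, so $\boldsymbol x$ is a Nash equilibrium. As $N\to\infty$, its surplus tends to $1/2+9/25$. Giving $e^{3/5}$ units to consumer 1 yields surplus $e^{3/5}-1/2$. The ratio is less than $0.651$. □

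**Example 2** Fix $\theta\in(0,1/2)$ and $K=\infty$. Define $p$ by $p(1)=0$ and
$$p'(z)^{-\theta}=\begin{cases}1+2\theta(z-1),&z\le1;\\ z^{2\theta},&z\ge1.\end{cases}$$
Then $p\in\mathcal P_\theta$. Moreover $p'(z)\le z^{-2}$, with equality for $z\ge1$. Hence $z(1-p(z))\le1$ for all $z>0$, again with equality for $z\ge1$.

Take a single consumer with $U(y)=\min\{y,L\}$, where $L>1$. The quantity $x=1$ maximizes the payoff. Its surplus does not depend on $L$, whereas $W(L)=W(1)+\log L$. The efficiency thus tends to zero as $L\to\infty$. □

We now turn to exponents $\theta\in[1/2,1]$, and write $\eta=1-\theta$ throughout. For $\lambda\in[0,1]$ and $\lambda u\le1$, define
$$A_\lambda(u)=\int_0^1(1-t)(1-\lambda ut)^{-1/\lambda}\,dt,$$
where the last factor is read as $e^{ut}$ if $\lambda=0$. For $u\ge0$, the binomial series gives
$$A_\lambda(u)=\sum_{j\ge0}a_j(\lambda)u^j,\qquad a_j(\lambda)=\frac1{(j+2)!}\prod_{i=0}^{j-1}(1+i\lambda).\tag{3}$$
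Note that $a_0(\lambda)=1/2$ and that each $a_j(\lambda)$ is nondecreasing in $\lambda$.

Call $\sigma$ *admissible* if $\sigma\le1/\theta$ and $A_\theta(\sigma)<\infty$. This means $\sigma\le1/\theta$ when $\theta>1/2$, and $\sigma<2$ when $\theta=1/2$. In both cases $\eta\sigma<1$. For admissible $\sigma$, define
$$R_\theta(\sigma,s)=\frac{A_\theta(\sigma)+s^2}{A_\theta(\sigma)+s+s^2A_\eta(\sigma s)},\qquad H_\theta(\sigma)=\min_{0\le s\le1}R_\theta(\sigma,s).\tag{4}$$
Then $0<H_\theta(\sigma)<1$. The variable $s$ will be the market share of the largest consumer.

**Theorem 2** *Suppose that Assumption 1 holds and that $p\in\mathcal P_\theta$ with $\theta\in[1/2,1]$. Let $\boldsymbol x$ be a Nash equilibrium with total $q$. If $q=0$, then $W(\boldsymbol x)=W^*$. Otherwise $\sigma(q)$ is admissible, and*
$$W(\boldsymbol x)\ge H_\theta(\sigma(q))\,W^*.\tag{5}$$
*The bound is tight. For every admissible $\sigma$ and every $\delta>0$, there is a game with $p\in\mathcal P_\theta$ and linear utilities that has a Nash equilibrium with $\sigma(q)=\sigma$ and $W(\boldsymbol x)\le(H_\theta(\sigma)+\delta)W^*$.*

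*Proof.* Suppose first that $q=0$, and let $\boldsymbol y$ be an allocation with total $Y>0$. If $y_n>0$, concavity and the deviation to $\varepsilon y_n$ give
$$U_n(y_n)-U_n(0)\le y_np(\varepsilon y_n).$$
Letting $\varepsilon\to0$ and summing, we find $W(\boldsymbol y)-W(\boldsymbol 0)\le Yp(0+)-C(Y)\le0$.

For $q>0$ we use three lemmas. The first is the only place where the equilibrium condition enters.

**Lemma 3** *For every allocation $\boldsymbol y$, every $\rho\in[0,1]$, and every $n$,*
$$U_n(x_n)-\rho U_n(y_n)\ge(x_n-\rho y_n)\big(p(q)+x_np'(q)\big).$$

*Proof of Lemma.* For small $\varepsilon>0$, consumer $n$ may move to $x_n+\varepsilon(\rho y_n-x_n)$. By Assumption 1, the utility changes by at least
$$\varepsilon\big(U_n(\rho y_n)-U_n(x_n)\big)\ge\varepsilon\big(\rho U_n(y_n)-U_n(x_n)\big).$$
The payment changes by $\varepsilon(\rho y_n-x_n)(p(q)+x_np'(q))+o(\varepsilon)$. The move is not profitable, so the claim follows as $\varepsilon\to0$. □

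The second lemma describes the price function for which (2) is an equality. For admissible $\sigma$, let $\overline K=\infty$ if $\sigma\ge0$, and $\overline K=1+1/(\theta|\sigma|)$ otherwise. Define
$$\overline p(z)=\int_1^z\big(1+\theta\sigma(u-1)\big)^{-1/\theta}\,du,\qquad 0<z<\overline K.\tag{6}$$

**Lemma 4** *The function $\overline p$ belongs to $\mathcal P_\theta$, and has curvature $\sigma$ and supplier surplus $A_\theta(\sigma)$ at $z=1$. It takes every value $s\in[0,1]$, and*
$$\int_1^{\overline K}\big(s-\overline p(z)\big)^+dz=s^2A_\eta(\sigma s).$$

*Proof of Lemma.* The function $(\overline p')^{-\theta}$ is affine, and the curvature at $1$ is $\sigma$ by differentiation. Substituting $t=1-z$ gives $\int_0^1z\overline p'(z)\,dz=A_\theta(\sigma)<\infty$. By Tonelli's theorem this integral equals $\int_0^1|\overline p|$, so $\overline p$ is integrable near $0$.

Put $w=1+\theta\sigma(z-1)$ and $v=\overline p(z)$. If $\sigma=0$, then $v=z-1$. If $\sigma\ne0$, then
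$$v=\frac{1-w^{-\eta/\theta}}{\eta\sigma}\quad(\eta>0),\qquad v=\frac{\log w}{\sigma}\quad(\eta=0).$$
Thus $\sup\overline p$ equals $1/(\eta\sigma)>1$ if $\eta\sigma>0$, and is infinite otherwise. In all cases $dz/dv=w^{1/\theta}=(1-\eta\sigma v)^{-1/\eta}$, read as $e^{\sigma v}$ when $\eta=0$. The integral in the lemma is therefore
$$\int_0^s(s-v)(1-\eta\sigma v)^{-1/\eta}\,dv=s^2A_\eta(\sigma s).\qquad\square$$

The third lemma compares an arbitrary member of $\mathcal P_\theta$ with $\overline p$.

**Lemma 5** *Let $p\in\mathcal P_\theta$ and $q\in(0,K)$. Then $\sigma(q)$ is admissible. For all $\rho\in[0,H_\theta(\sigma(q))]$, $\xi\in[0,q]$, and $Y\in[0,K)$,*
$$S(q)+p'(q)\xi^2\ge\rho\,\big[\,Y\big(p(q)+\xi p'(q)\big)-C(Y)\,\big].\tag{7}$$

*Proof of Lemma.* Replace $p$ by the normalized function
$$p_q(z)=\frac{p(qz)-p(q)}{qp'(q)},\tag{8}$$
and measure quantities in units of $q$. This preserves the class $\mathcal P_\theta$ and the curvature $\sigma=\sigma(q)$, and divides both sides of (7) by $q^2p'(q)$. So we may assume that $q=1$, $p(1)=0$, and $p'(1)=1$. With $s=\xi\in[0,1]$, the claim becomes
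$$S(1)+s^2\ge\rho\int_0^Y(s-p(z))\,dz.$$

By (1) and (2), $S(1)\ge A_\theta(\sigma)$, so $\sigma$ is admissible. By Proposition 1 we also have $K\le\overline K$, and $p\ge\overline p$ on $[1,K)$. The function $s-p$ is positive on $(0,1)$, and its integral over that interval is $s+S(1)$. Lemma 4 now gives
$$\int_0^Y(s-p(z))\,dz\le S(1)+s+s^2A_\eta(\sigma s).$$
Hence the left side of the claim exceeds the right side by at least
$$(1-\rho)A_\theta(\sigma)+s^2-\rho s-\rho s^2A_\eta(\sigma s).$$
This is nonnegative because $\rho\le R_\theta(\sigma,s)$. □

To prove (5), let $\rho=H_\theta(\sigma(q))$ and $\xi=\max_nx_n$, and let $\boldsymbol y$ be any allocation, with total $Y$. Summing Lemma 3 over $n$ gives
$$\begin{aligned}W(\boldsymbol x)-\rho W(\boldsymbol y)&\ge S(q)+p'(q)\sum_nx_n^2-\rho\Big[\sum_ny_n\big(p(q)+x_np'(q)\big)-C(Y)\Big]\\&\ge S(q)+p'(q)\xi^2-\rho\big[Y\big(p(q)+\xi p'(q)\big)-C(Y)\big].\end{aligned}\tag{9}$$
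The last expression is nonnegative by Lemma 5. Taking the supremum over $\boldsymbol y$ proves (5).

For tightness, take any $p\in\mathcal P_\theta$ with $K>1$, $p(1)=0$, and $p'(1)=1$, and any $s\in[0,1]$. Let $x_1=s$ and $x_n=(1-s)/(N-1)$ for $n\ge2$, and set $U_n(y)=x_ny$. By Proposition 1, each payoff is concave in the consumer's own quantity, and its derivative vanishes at $x_n$. So $\boldsymbol x$ is a Nash equilibrium. Comparing it with allocations that serve only consumer 1, we obtain
$$W(\boldsymbol x)=S(1)+s^2+\frac{(1-s)^2}{N-1},\qquad W^*\ge\sup_{Y<K}\int_0^Y(s-p(z))\,dz.\tag{10}$$
Now choose $p=\overline p$, and let $s$ attain the minimum in (4). By Lemma 4, the ratio of the two right-hand sides in (10) tends to $H_\theta(\sigma)$ as $N\to\infty$. □

Our main result determines the worst case over all nonnegative curvatures. Define
$$E(\theta)=\min\left\{\frac23,\ \inf_{\sigma\ge0\text{ admissible}}\ \frac{1+A_\theta(\sigma)}{1+A_\theta(\sigma)+A_\eta(\sigma)}\right\}.\tag{11}$$
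The fraction inside the infimum is $R_\theta(\sigma,1)$, the efficiency of a monopsony facing $\overline p$. The theorem thus says that the worst market is either a monopsony or the affine market of [11].

**Theorem 6** *Suppose that Assumption 1 holds and that $p\in\mathcal P_\theta$ with $\theta\in[1/2,1]$. Let $\boldsymbol x$ be a Nash equilibrium with $q=0$ or $\sigma(q)\ge0$; this is automatic if $p$ is concave, and in particular if $K=\infty$. Then*
$$W(\boldsymbol x)\ge E(\theta)\,W^*,$$
*and no larger constant is valid for all concave $p\in\mathcal P_\theta$. Furthermore,*
$$E(\theta)=\frac23\ \text{ for all }\theta\ge\frac35,\qquad E\Big(\frac12\Big)=\frac12.$$
*Finally, for each individual concave $p\in\mathcal P_{3/5}$ with $p'(0+)<\infty$, the worst case efficiency over all $N$ and all utilities is exactly $2/3$.*

*Proof.* We proceed in three steps.

*Step 1: The lower bound.* By Theorem 2, it suffices to show that
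$$H_\theta(\sigma)\ge E(\theta)\quad\text{for all admissible }\sigma\ge0.\tag{12}$$
Fix such a $\sigma$, and let $\rho=E(\theta)\le2/3$. We must show that
$$F(s)=(1-\rho)A_\theta(\sigma)+s^2-\rho s-\rho s^2A_\eta(\sigma s)$$
is nonnegative on $[0,1]$. By (11), $F(1)\ge0$. Using (3), write $F=B+G$, where
$$B(s)=\frac{1-\rho}2-\rho s+\Big(1-\frac\rho2\Big)s^2,\qquad G(s)=\sum_{j\ge1}\sigma^j\big[(1-\rho)a_j(\theta)-\rho\,a_j(\eta)s^{j+2}\big].$$
The quadratic $B$ is convex with discriminant $3\rho-2\le0$, so $B\ge0$. The function $G$ is concave on $[0,1]$.

If $s\le3/4$ and $j\ge1$, then
$$\rho s^{j+2}\le\frac23\cdot\frac{27}{64}<\frac13\le1-\rho.$$
Also $a_j(\eta)\le a_j(\theta)$, since $\eta\le\theta$. Hence $G\ge0$, and therefore $F\ge0$, on $[0,3/4]$.

For the remaining interval, let
$$\ell(s)=\frac32-2\rho+(2-2\rho)(s-1)$$
be the tangent to $B$ at $1$. Then $\ell(3/4)=1-3\rho/2\ge0$. The concave function $\ell+G$ is thus nonnegative at $3/4$, and it equals $F(1)\ge0$ at $1$. It follows that $F\ge\ell+G\ge0$ on $[3/4,1]$. This proves (12).

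*Step 2: The values of $E$.* The fraction in (11) is at least $2/3$ if and only if $2A_\eta(\sigma)-A_\theta(\sigma)\le1$. Suppose that $\theta\ge3/5$. Then $0\le\sigma\le5/3$, and
$$2a_j(\eta)-a_j(\theta)\le d_j:=2a_j(2/5)-a_j(3/5).$$
Direct evaluation gives
$$d_0=\frac12,\qquad d_1=\frac16,\qquad d_2=\frac1{20},\qquad d_3=\frac{19}{1500},\qquad d_4=\frac{77}{45000}.$$
The ratio $a_j(3/5)/a_j(2/5)$ is nondecreasing in $j$. At $j=5$ it equals $(8\cdot11\cdot14\cdot17)/(7\cdot9\cdot11\cdot13)>2$. So $d_j<0$ for all $j\ge5$, and
$$2A_\eta(\sigma)-A_\theta(\sigma)\le\sum_{j=0}^4d_j\Big(\frac53\Big)^j=\frac12+\frac5{18}+\frac5{36}+\frac{19}{324}+\frac{77}{5832}=\frac{5765}{5832}<1.$$
Hence $E(\theta)=2/3$.

If $\theta=1/2$, the fraction in (11) is $(1+A)/(1+2A)$ with $A=A_{1/2}(\sigma)$. It exceeds $1/2$, and it tends to $1/2$ as $\sigma\uparrow2$, because then $A\to\infty$. Hence $E(1/2)=1/2$.

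*Step 3: Tightness.* We have $R_\theta(0,1/2)=2/3$. So (11) and (12) show that $E(\theta)$ is the infimum of $H_\theta(\sigma)$ over admissible $\sigma\ge0$. For such $\sigma$ the function $\overline p$ is concave, and the examples in Theorem 2 show that $E(\theta)$ cannot be increased.

Now fix a concave $p\in\mathcal P_{3/5}$ with $p'(0+)<\infty$. As $q\to0$, the function $p_q$ in (8) converges to $z-1$ uniformly on $(0,3/2]$. A game with price function $p_q$ becomes a game with price function $p$, and the same efficiency, after we change units and add a common linear term to the utilities. Apply (10) to $p_q$ with $s=1/2$ and $Y=3/2$. As $q\to0$ and $N\to\infty$, the resulting upper bound on efficiency tends to $(3/4)/(9/8)=2/3$. □

Theorem 2 also covers negative curvature, which can occur only when the capacity is finite. For $\theta=1$ this leads to a guarantee that depends only on the fraction of the capacity in use. Here
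$$A_1(u)=\frac{u+(1-u)\log(1-u)}{u^2},\qquad A_0(u)=\frac{e^u-1-u}{u^2}.$$
For $\beta\in(0,1)$, define $h(\beta)=H_1\big(-\beta/(1-\beta)\big)$.

**Corollary 7** *Suppose that Assumption 1 holds, that $K<\infty$, and that $p\in\mathcal P_1$. Every Nash equilibrium with $q\le\beta K$ satisfies $W(\boldsymbol x)\ge h(\beta)W^*$, and this constant is tight for every $\beta\in(0,1)$. With $A=A_1(-\beta/(1-\beta))$, we have*
$$\frac4{3+\sqrt{1+4/A}}\le h(\beta)<\frac23.\tag{13}$$
*In particular, $h(1/2)>0.62$ and $h(9/10)>1/2$.*

*Proof.* For $\rho\in[0,2/3]$ and $\sigma\le0$, let
$$F_\rho(\sigma,s)=(1-\rho)A_1(\sigma)+s^2-\rho s-\rho s^2A_0(\sigma s),\qquad \mu_\rho(\sigma)=\min_{0\le s\le1}F_\rho(\sigma,s).$$
Then $H_1(\sigma)\ge\rho$ if and only if $\mu_\rho(\sigma)\ge0$. We claim that $\mu_\rho$ is strictly increasing on $(-\infty,0]$.

The derivative of $s^2A_0(\sigma s)$ in $s$ is $\int_0^se^{\sigma v}dv\le s$. So $\partial_sF_\rho\ge2s-\rho-\rho s\ge0$ for $s\ge1/2$, and the minimum may be taken over $s\le1/2$. Next,
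$$\partial_\sigma F_\rho=\int_0^1t(1-t)\left[\frac{1-\rho}{(1-\sigma t)^2}-\rho s^3e^{\sigma st}\right]dt.$$
For $u\ge0$ and $0<s\le1/2$ we have $(1+u)^2e^{-su}\le4s^{-2}e^{s-2}$. Therefore
$$\rho s^3(1+u)^2e^{-su}\le\tfrac43e^{-3/2}<\tfrac13\le1-\rho.$$
Taking $u=-\sigma t$ shows that $\partial_\sigma F_\rho>0$; this is also clear for $s=0$. The claim follows.

Let $\sigma_0=-\beta/(1-\beta)$. Since $F_{2/3}(0,s)=\frac23(s-\frac12)^2$, we have $\mu_{2/3}(\sigma_0)<\mu_{2/3}(0)=0$. Thus $h(\beta)<2/3$. Applying the claim with $\rho=h(\beta)$ gives $H_1\ge h(\beta)$ on $[\sigma_0,0]$. By (12), the same inequality holds on $[0,1]$.

If $0<q\le\beta K$, Proposition 1 gives $\sigma_0\le\sigma(q)\le1$, so Theorem 2 yields the bound. The tight examples of Theorem 2 for $\sigma_0$ have $q=1$ and $\overline K=1/\beta$, as required.

Finally, $A_0(\sigma_0s)\le1/2$, so
$$F_\rho(\sigma_0,s)\ge(1-\rho)A-\rho s+(1-\rho/2)s^2.$$
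This quadratic is nonnegative when $\rho^2\le2A(1-\rho)(2-\rho)$, and the left side of (13) satisfies this condition with equality. The numerical claims follow from $A_1(-1)=2\log2-1>0.386$ and $A_1(-9)=(10\log10-9)/81>1/6$. □

We close the section by allowing several resources and a weaker solution concept. Resource $j\in\{1,\dots,M\}$ has price function $p_j$, cost $C_j$, and supplier surplus $S_j$. Consumer $n$ chooses a vector $x_n$ in a closed convex set $X_n\subseteq\mathbb R_+^M$ that contains $0$. The utility $U_n$ is continuous and concave on $X_n$, with $U_n(0)\ge0$, and need not be separable. With $q_j=\sum_nx_{nj}$, we set
$$\pi_n(\boldsymbol x)=U_n(x_n)-\sum_jx_{nj}p_j(q_j),\qquad W(\boldsymbol x)=\sum_nU_n(x_n)-\sum_jC_j(q_j).$$
A random profile $\boldsymbol x$ is a *coarse correlated equilibrium* if $\mathbb E\,\pi_n(\boldsymbol x)\ge\mathbb E\,\pi_n(y,\boldsymbol x_{-n})$ for all $n$ and all $y\in X_n$. This notion includes pure, mixed, and correlated equilibria.

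**Theorem 8** *Suppose that every $p_j$ belongs to $\mathcal P_{3/5}$ with $K=\infty$. Then every coarse correlated equilibrium with compact support satisfies $\mathbb E\,W(\boldsymbol x)\ge\frac23W^*$.*

*Proof.* First let $\boldsymbol x$ be a pure Nash equilibrium. Let $\boldsymbol y$ be any feasible profile, with totals $Y_j$, and put $\rho=2/3$. The deviation used in Lemma 3 stays in $X_n$. Fix $\delta>0$. If $q_j=0$, then for small $\varepsilon$ the payment for resource $j$ after that deviation is at most $\varepsilon\rho y_{nj}p_j(\delta)$. The proof of Lemma 3 therefore gives
$$U_n(x_n)-\rho U_n(y_n)\ge\sum_{j:\,q_j>0}(x_{nj}-\rho y_{nj})\big(p_j(q_j)+x_{nj}p_j'(q_j)\big)-\rho\sum_{j:\,q_j=0}y_{nj}p_j(\delta).$$
Summing over $n$ bounds $W(\boldsymbol x)-\rho W(\boldsymbol y)$ from below by a sum with one term for each resource.

If $q_j>0$, the term has the form in (9), and it is nonnegative by Lemma 5 and (12). If $q_j=0$, the term is $-\rho[Y_jp_j(\delta)-C_j(Y_j)]$. By (1) this is at least $-\rho S_j(\delta)$, which tends to zero with $\delta$. Hence $W(\boldsymbol x)\ge\frac23W^*$.

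Now let $\boldsymbol x$ be a coarse correlated equilibrium with compact support, and let $\overline{\boldsymbol x}$ be its mean. By Proposition 1, each $p_j$ is concave and each $zp_j(z)$ is strictly convex. Jensen's inequality gives
$$\mathbb E\,\pi_n(\boldsymbol x)\ge\mathbb E\,\pi_n(y,\boldsymbol x_{-n})\ge\pi_n(y,\overline{\boldsymbol x}_{-n})\qquad\text{for all }y\in X_n.\tag{14}$$
In particular, $\mathbb E\,\pi_n(\boldsymbol x)\ge\pi_n(\overline{\boldsymbol x})$. On the other hand,
$$\sum_n\pi_n(\boldsymbol x)=\sum_nU_n(x_n)-\sum_jq_jp_j(q_j)$$
is concave in $\boldsymbol x$, so $\sum_n\mathbb E\,\pi_n(\boldsymbol x)\le\sum_n\pi_n(\overline{\boldsymbol x})$.

Thus $\mathbb E\,\pi_n(\boldsymbol x)=\pi_n(\overline{\boldsymbol x})$ for every $n$, and strict convexity forces each $q_j$ to be almost surely constant. By (14), $\overline{\boldsymbol x}$ is a pure Nash equilibrium. Since $W=\sum_n\pi_n+\sum_jS_j(q_j)$, we conclude that $\mathbb E\,W(\boldsymbol x)=W(\overline{\boldsymbol x})\ge\frac23W^*$. □

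## 3 Cournot Oligopoly

We now let $N$ producers choose outputs $x_n\ge0$. As in [11], we obtain the results from a correspondence with oligopsony. The only extra work comes from the fact that the market price cannot be negative.

**Assumption 3** *Each cost function $C_n:[0,\infty)\to[0,\infty)$ is convex, continuous, and nondecreasing, with $C_n(0)=0$.*

**Assumption 4** *The inverse demand curve $P:(0,K)\to\mathbb R$ is positive somewhere, and $-P$ satisfies Assumption 2. The market price is $P^+(q)=\max\{P(q),0\}$ for $q<K$, and $P^+(q)=0$ for $q\ge K$.*

Producer $n$ earns $x_nP^+(q)-C_n(x_n)$. The aggregate surplus is $\int_0^qP^+(z)\,dz-\sum_nC_n(x_n)$. The *associated oligopsony* has $p=-P$ and $U_n=-C_n$, and it satisfies Assumptions 1 and 2.

**Theorem 9** *Suppose that Assumptions 3 and 4 hold, and let $\boldsymbol x$ be a Nash equilibrium of the oligopoly. Then at least one of the following holds.*

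1. *The vector $\boldsymbol x$ maximizes aggregate surplus.*
2. *The vector $\boldsymbol x$ is a Nash equilibrium of the associated oligopsony, with the same surplus, and the supremum of the surplus in the oligopoly is at most $W^*$.*

*Proof.* Suppose that $q>0$ and $P^+(q)=0$. Every producer can guarantee zero profit, so all costs at $\boldsymbol x$ vanish. The integral of $P^+$ is already maximal at $q$, so the first alternative holds.

Otherwise $q=0$, or $q<K$ and $P(q)>0$. Payoffs and surplus at $\boldsymbol x$ then agree in the two games. Since $P\le P^+$, a deviation pays no more in the oligopsony than in the oligopoly. So $\boldsymbol x$ is an equilibrium of the oligopsony.

Let $q_{\max}=\sup\{z<K:P(z)>0\}$. The two surplus functions agree on vectors with total less than $q_{\max}$. Any other vector can be scaled down to a total just below $q_{\max}$. This raises no cost and changes the integral of $P^+$ arbitrarily little. The supremum in the oligopoly is therefore at most $W^*$. □

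The tight examples transfer in the opposite direction. Given the construction (10) with price function $\overline p$, set $P=2-\overline p$ and $C_n(y)=(2-x_n)y$. Profits equal the original payoffs wherever the price is positive. This includes the equilibrium and the allocation with $\overline p(Y)=s$ to which it is compared. A deviation that drives the price to zero earns at most zero, so $\boldsymbol x$ remains an equilibrium. Example 2 transfers by setting $P=1-p>0$ and $C_1(y)=(y-L)^+$.

Together with Theorems 6 and 9, these observations give the following extension of Theorem 19 of [11].

**Corollary 10** *Suppose that Assumptions 3 and 4 hold, that $P$ is convex, and that $|P'|^{-3/5}$ is concave on $(0,K)$. Then every Nash equilibrium has aggregate surplus at least $2/3$ of the maximum, and this constant is tight.*

*More generally, over all $N$, all costs satisfying Assumption 3, and all convex $P$ satisfying Assumption 4 with $|P'|^{-\theta}$ concave, the infimum of the efficiency of Nash equilibria is $E(\theta)$ for $\theta\in[1/2,1]$, and zero for $\theta\in(0,1/2)$.*

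The first part covers affine demand, exponential demand, and constant elasticity demand with elasticity at least $3/2$. By Proposition 1, it also covers positive combinations of their inverse demand curves.

The case $\theta=1$ has a direct economic meaning. Suppose that a finite mass $K$ of consumers each want one unit, and that their valuations have density $g$. Then $P$ is the inverse of the function $v\mapsto\int_v^\infty g$.

**Corollary 11** *Suppose that Assumption 3 holds, that $g$ is log-concave, and that a positive mass of consumers has positive valuation. Let $\boldsymbol x$ be a Nash equilibrium.*

1. *If the equilibrium price is at or above a mode of $g$, then the efficiency is at least $2/3$. In particular, this holds for every equilibrium when $g$ is nonincreasing on its support.*
2. *If at most a fraction $\beta\in(0,1)$ of the consumers is served, then the efficiency is at least $h(\beta)$.*

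*Both constants are tight over log-concave densities.*

*Proof.* A log-concave density is continuous in the interior of its support and has a finite mean, so Assumption 4 holds. We have $1/|P'(q)|=g(P(q))$. The left derivative of this function of $q$ is $-g'_+(v)/g(v)$, where $v=P(q)$ and $g'_+$ is the right derivative. This ratio is nondecreasing in $v$, and hence nonincreasing in $q$. Thus $-P\in\mathcal P_1$. (This characterization of log-concavity is classical; see [3].)

Moreover, $\sigma(q)\ge0$ exactly when $g'_+(v)\le0$. The two bounds now follow from Theorem 9, together with Theorem 6 and Corollary 7 respectively. The tight examples have $1/|P'|$ affine, which corresponds to a uniform or an exponential density on an interval. □

Corollary 11 applies to logit and probit demand, which are neither convex nor concave. In such a market, any number of producers with convex costs retain at least $2/3$ of the maximal surplus if they serve at most half of the consumers, since the median is a mode. They retain more than half of it if they serve at most 90%.

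Finally, suppose that the inverse demand curves of several markets are defined on $(0,\infty)$ and are used without truncation, so that prices may become negative as in [11]. The oligopoly and its associated oligopsony are then the same game. If each $-P_j$ belongs to $\mathcal P_{3/5}$, Theorem 8 gives the $2/3$ bound for coarse correlated equilibria with compact support, for arbitrary continuous convex joint costs that vanish at zero.

## 4 Conclusion

The constant $2/3$ does not depend on affine prices. It holds, for concave utilities or convex costs, whenever the reciprocal slope of the price function raised to the power $3/5$ is concave and nondecreasing. Theorem 6 and Example 2 give the exact worst case for every exponent in $(0,1]$, and they identify $1/2$ as the smallest exponent for which any guarantee exists.

Two matters remain open. The smallest exponent with $E(\theta)=2/3$ is determined by (11), but we have shown only that $3/5$ suffices and that $1/2$ does not. Also, Theorem 8 uses the convexity of total payments, which can fail when demand is truncated at a zero price. We make no claim about coarse correlated equilibria in that case.
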